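# Maximum Markov Order for Networks of Time Series: When It Is Finite and How Large It Can Be

Claude

*Autonomous unpublished manuscript*

**Abstract:** Directed information rates reduce to conditional mutual informations over a finite window when every subset of the observed processes is Markov. The required window length is called the maximum Markov order. In this paper, we ask when this order is finite for $N$ processes that are jointly first-order Markov, and how large a finite value can be. We characterize the causal graphs that guarantee finiteness. On these graphs the order is at most $N$, and on every other graph it is infinite for almost all Gaussian weights. In Gaussian networks a finite order never exceeds $N$, even for exceptional weights. In contrast, for alphabets of size $q$ we show that the largest finite order is $\frac12q^{2N-1}-O(q^N)$, which for binary processes is asymptotic to $4^{N-1}$. For fixed $N$, growth of order $q^{2N-1}$ occurs even when all transition probabilities are arbitrarily close to uniform.

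**Keywords:** directed information; Markov order; Markov source; vector autoregression; hidden Markov process

## 1. Introduction

The directed information rate (DIR) measures causal influence between time series. It depends on the entire past, so estimators often assume that both the joint process and some of its sub-processes are Markov [1,2]. Molavipour, Ghourchian, Bassi and Skoglund [3] express this requirement by one number, the *maximum Markov order* $o_{\max}$, which is the largest Markov order of any subset of the processes. Their neural estimator of the DIR takes windows of $o_{\max}+1$ samples as input. In their DIR examples $o_{\max}$ is one or two, and they suggest approximating it from data when it is unknown. This leads to the question studied here: which first-order networks have a finite $o_{\max}$, and how far might one have to search for it?

A function of a Markov chain need not be Markov [4], and the margins of a vector autoregression usually have a moving-average part [5]. The closest work on finiteness is by Schamberg and Coleman [6]. They use d-separation to give a condition for one specified sub-process to be Markov, and show that it is necessary outside a null set of parameters. Zhang, Joe and Nolde [7] give conditions under which specified margins of a Gaussian autoregression keep the order of the joint model. The quantity $o_{\max}$ differs in that it constrains all $2^N-1$ margins at once and allows their orders to grow.

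For a single function of a finite chain, the Markov property can be decided by linear algebra [8,9], and effective bounds on the order are discussed in [10]. A related quantity is the synchronization delay of a local automaton. An argument on pairs of states bounds it quadratically in the number of states, and Béal and Senellart [11] showed that quadratic growth occurs over two letters. For bijective automata, in which no output word is forbidden, Czeizler and Kari [12] proved a linear bound. These results concern one labeling of the states. Here $N$ labelings must jointly encode the state, and every subset of them must have finite order.

Our main contribution is to determine the largest finite $o_{\max}$ over finite alphabets, including its leading constant, for every alphabet size (Theorem 2). We also show that very large orders do not require forbidden transitions (Theorem 3). Before these results, we characterize the graphs on which $o_{\max}$ is always finite (Theorem 1), combining the separation and genericity approach of [6] with a rigidity property of acyclic Gaussian networks.

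Section 2 fixes the notation and the models. The results are stated in Section 3 and illustrated in Section 4. Section 5 lists what remains open, and the proofs are in the appendices.

## 2. Preliminaries

### 2.1. Notation

The processes are indexed by $\mathcal V=\{1,\dots,N\}$ and take values in standard Borel spaces. The value of process $i$ at time $t\in\mathbb Z$ is $U_{i,t}$. For $\mathcal S\subseteq\mathcal V$, we write $U_{\mathcal S,t}=(U_{i,t})_{i\in\mathcal S}$ and denote this sub-process by $\mathbf U_{\mathcal S}$. The sequence $Y_i,\dots,Y_j$ is written $Y_i^j$, or $Y^j$ if $i=1$. The all-ones vector is $\mathbf 1$. A Laurent polynomial has degree at most $l$ if it involves only $z^{-l},\dots,z^l$.

### 2.2. Markov Order and Directed Information

**Assumption 1.** *The joint process $\mathbf U_{\mathcal V}$ is stationary, ergodic and first-order Markov.*

**Definition 1** ([3])**.** *For nonempty $\mathcal S$, let $o(\mathcal S)$ be the least $l\ge0$ such that $U_{\mathcal S,t}$ is conditionally independent of the past of $\mathbf U_{\mathcal S}$ given its last $l$ values. If there is no such $l$, let $o(\mathcal S)=\infty$. The maximum Markov order is $o_{\max}=\max_{\mathcal S}o(\mathcal S)$.*

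If $o_{\max}\le l$, then any disjoint groups $\mathbf X,\mathbf Y,\mathbf Z$ of the processes satisfy [3] (Equation (7))

$$I(\mathbf X\to\mathbf Y\,\|\,\mathbf Z)=I(X^{l+1};Y_{l+1}\mid Y^l,Z^{l+1}).\tag{1}$$

For the Gaussian and finite-alphabet models below, the converse also holds when $l\ge1$. Indeed, if $\mathbf Z$ is empty and $\mathbf X$ consists of all processes outside $\mathbf Y$, the right side of (1) exceeds the left side by $I(Y_{l+1};Y_{-\infty}^0\mid Y^l)$. This vanishes exactly when $\mathbf Y$ has order at most $l$.

### 2.3. Network Models

A *lagged graph* $G$ is a set of edges $(j,i,\ell)$, each directed from $j$ to $i$ and having lag $\ell\in\{0,1\}$, such that the edges of lag zero form no directed cycle. Loops of lag one are allowed. A *network on $G$* is a stationary process satisfying

$$U_{i,t}=f_i\big((U_{j,t-\ell})_{(j,i,\ell)\in G},\ \xi_{i,t}\big).\tag{2}$$

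Here the $f_i$ are measurable, the law of $\xi_{i,t}$ depends only on $i$, and the noises at time $t$ are independent of each other and of the past.

The *Gaussian network* is the model of [3] (Equation (30)) with $N$ scalar processes:

$$U_t=AU_t+BU_{t-1}+\xi_t.\tag{3}$$

The weights $A_{ij}$ and $B_{ij}$ may be nonzero only on the edges $(j,i,0)$ and $(j,i,1)$, respectively. The noise is centered Gaussian with a fixed covariance $\Sigma=\operatorname{diag}(\sigma_i^2)$, where $\sigma_i>0$. We take the weights in the set $\Theta_G$ on which $(I-A)^{-1}B$ has spectral radius less than one.

## 3. Main Results

We first treat Gaussian networks and use them to decide which graphs guarantee a finite order. We then turn to finite alphabets.

### 3.1. Gaussian Networks

**Proposition 1.** *In a Gaussian network, either $o(\mathcal S)=\infty$ or $o(\mathcal S)\le N-|\mathcal S|+1$. The largest finite value of $o_{\max}$ is $N$.*

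**Proof.** See Appendix A. □

Without feedback, a finite order is possible only if all dependence in time can be removed by shifting the clocks of the individual processes.

**Proposition 2.** *Suppose that the edges with nonzero weight in a Gaussian network form no directed cycle. Then $o_{\max}<\infty$ if and only if there are integers $\tau_1,\dots,\tau_N$ such that the vectors $(U_{i,t+\tau_i})_{i\in\mathcal V}$, $t\in\mathbb Z$, are i.i.d. When $A=0$, this holds if and only if there are integers with $\tau_i=\tau_j+1$ whenever $B_{ij}\ne0$.*

**Proof.** See Appendix B. □

### 3.2. Graphs with Finite Order

A *cycle* of $G$ is a cycle of the underlying undirected multigraph, possibly of length one or two. It is *directed* if all its edges point the same way around it. Its *signed lag* is the sum of the lags of the edges traversed forward minus the sum for those traversed backward.

**Definition 2** (Admissible graph)**.** *A lagged graph is admissible if*

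*(i) every vertex on a directed cycle has exactly one outgoing edge, and*

*(ii) every cycle that is not directed has signed lag zero.*

**Theorem 1.** *If $G$ is admissible, every network (2) on $G$ has $o_{\max}\le N$. If $G$ is not admissible, the Gaussian network on $G$ has $o_{\max}=\infty$ for Lebesgue-almost all weights in $\Theta_G$.*

**Proof.** See Appendix C. □

### 3.3. Finite Alphabets

Let $L(N,q)$ be the largest finite value of $o_{\max}$ among $N$ processes that satisfy Assumption 1 and each take values in an alphabet of size $q$.

**Theorem 2.** *For all $N\ge2$ and $q\ge2$,*

$$\tfrac12q^{2N-1}-73\,q^N\ \le\ L(N,q)\ \le\ \tfrac12\big(q^{2N-1}-q^N\big)+1.\tag{4}$$

*Hence $L(N,q)\sim\frac12q^{2N-1}$ when $N$ or $q$ tends to infinity. In particular, $L(N,2)\sim4^{N-1}$.*

**Proof.** See Appendix D. □

**Remark 1.** *The upper bound is a linear-algebra version of the classical argument on pairs of states, and we claim no novelty for that idea. The new part is the matching construction. In it, two trajectories that agree in the first process pass through almost every pair of states that this process cannot distinguish. Nevertheless, each of the $N$ processes, observed alone for long enough, determines the whole state.*

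### 3.4. Positive Transition Probabilities

The chain constructed for Theorem 2 has many forbidden transitions. A different mechanism gives the same power of $q$ with none.

**Theorem 3.** *Let $q=2r$ with $r\ge3$ and $r^{N-1}\ge10$, and let $0<\epsilon<1$. There are $N$ processes with alphabets of size $q$ that satisfy Assumption 1, have all joint transition probabilities in $[(1-\epsilon)q^{-N},(1+\epsilon)q^{-N}]$, and satisfy*

$$\frac{(r-2)(r^{N-1}-9)^2}{16}\ \le\ o_{\max}\ <\ \infty.\tag{5}$$

**Proof.** See Appendix E. □

**Remark 2.** *Replace each symbol $j\in\{0,\dots,q-1\}$ by an independent uniform point of $[j/q,(j+1)/q)$. This preserves every $o(\mathcal S)$. The resulting chain on $[0,1]^N$ has a uniform stationary density and a transition density between $1-\epsilon$ and $1+\epsilon$, so it is geometrically $\phi$-mixing. Thus (5) also occurs under the assumptions that [3] makes on the data.*

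## 4. Examples

The DIR experiment in [3] uses the Gaussian chain $\mathbf X\to\mathbf Y\to\mathbf Z$ with unit lags, for which $o_{\max}=2$. Table 1 shows the effect of adding one edge of lag one. The entries follow from Theorem 1 and Proposition 2.

**Table 1.** Adding one edge to the chain.

| Added edge | Maximum Markov order |
|---|---|
| Loop at $\mathbf Z$ | At most 3 |
| $\mathbf Z\to\mathbf X$ | At most 3 |
| $\mathbf X\to\mathbf Z$ | Infinite whenever all three weights are nonzero |
| Loop at $\mathbf X$ or at $\mathbf Y$ | Infinite for almost all weights |
| $\mathbf Y\to\mathbf X$ or $\mathbf Z\to\mathbf Y$ | Infinite for almost all weights |

The exceptional set in Theorem 1 can contain points at which every weight is nonzero. Take $A=0$, $\Sigma=I$ and

$$B=\frac14\begin{bmatrix}3&\sqrt5\\-\sqrt5&-3\end{bmatrix}.$$

The two marginal spectral densities are $\frac32|1-z/2|^{-2}$ and $\frac32|1+z/2|^{-2}$. Hence $o_{\max}=1$, although the graph is not admissible.

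Finally, consider $N=20$. A finite $o_{\max}$ is at most $20$ for a Gaussian network, whereas for binary processes it can exceed $2.7\times10^{11}$.

## 5. Conclusions and Future Directions

The finite-window formula (1) is guaranteed for all groups of processes exactly on the admissible graphs, and there $l=N$ suffices. The same window suffices in every Gaussian network with finite $o_{\max}$. Over finite alphabets, the necessary window can be about $\frac12q^{2N-1}$ samples long, and no longer.

Three questions are not settled here. The first is the second-order term in (4). The second is the growth in $N$ for strictly positive chains over a fixed alphabet, where (4) and (5) leave a gap and the binary case is not covered. The third is a description of the exceptional Gaussian weights on graphs with feedback.

## Appendix A. Proof of Proposition 1

We use the following standard fact. One direction is the autoregressive representation, and the other follows from the matrix Fejér–Riesz theorem [13].

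**Lemma A1.** *A stationary Gaussian vector process with a continuous, positive definite spectral density $\Phi(z)$, $|z|=1$, has order at most $l$ if and only if $\Phi^{-1}$ is a Laurent polynomial of degree at most $l$.*

For the model (3), put $F(z)=I-A-Bz$. The inverse spectral density is

$$K(z):=\Phi(z)^{-1}=F(z^{-1})^{\top}\Sigma^{-1}F(z),\tag{A1}$$

which has degree at most one. Let $\mathcal H=\mathcal V\setminus\mathcal S$. The inverse of the principal submatrix $\Phi_{\mathcal S}$ is the Schur complement of $K_{\mathcal H}$ in $K$. Each of its entries is therefore, up to sign, a minor of $K$ of size $|\mathcal H|+1$ divided by $\det K_{\mathcal H}$.

The numerator has degree at most $|\mathcal H|+1$. The denominator is positive on the unit circle, so its highest exponent is nonnegative and its lowest exponent is nonpositive. If the quotient is a Laurent polynomial, its degree is thus at most $|\mathcal H|+1$. Lemma A1 gives the bound.

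For sharpness, take a directed cycle through all $N$ vertices, with unit lags and weights $1/2$. Each process satisfies $U_{i,t}=2^{-N}U_{i,t-N}+e_{i,t}$ with white noise $e_{i,t}$, so it has order $N$. All other subsets have order at most $N$ by Appendix C.1, which does not use this proposition. □

## Appendix B. Proof of Proposition 2

Let $D(z)=\operatorname{diag}(z^{\tau_i})$. The shifted vectors are i.i.d. exactly when

$$\Phi(z)=D(z)\,C\,D(z)^{-1}\quad\text{for a constant matrix }C.\tag{A2}$$

If (A2) holds, every $\Phi_{\mathcal S}^{-1}$ is a Laurent polynomial, so $o_{\max}<\infty$.

Conversely, suppose that $o_{\max}<\infty$. Since there is no directed cycle, $\det F=1$ and $\Phi$ is a Laurent polynomial. By Lemma A1, both $\det\Phi_{\mathcal S}$ and its reciprocal are Laurent polynomials. Hence $\det\Phi_{\mathcal S}$ is a monomial. It is positive on the unit circle, so it is constant.

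We now use the chordless-cycle argument familiar from the study of principal minors [14]. The minors of sizes one and two show that $\Phi_{ii}$ and $\Phi_{ij}\Phi_{ji}$ are constant. Every nonzero entry therefore has the form $\Phi_{ij}=c_{ij}z^{d_{ij}}$, with $c_{ij}=c_{ji}$ real and $d_{ji}=-d_{ij}$.

Join distinct $i$ and $j$ when $\Phi_{ij}\ne0$, and let $\mathcal S$ be the vertex set of a chordless cycle of this simple graph. In the expansion of $\det\Phi_{\mathcal S}$, the permutations made of fixed points and transpositions contribute constants. The only other contributions come from the two orientations of the cycle, and they add up to

$$\pm\Big(\prod c_{ij}\Big)(z^d+z^{-d}),$$

where $d$ is the sum of the $d_{ij}$ around the cycle. Hence $d=0$. Splitting along chords extends this to all cycles. Consequently $d_{ij}=\tau_i-\tau_j$ for some integers $\tau_i$, which is (A2). In particular,

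$$K_{ij}(z)=(C^{-1})_{ij}\,z^{\tau_i-\tau_j}.\tag{A3}$$

If $A=0$, the coefficient of $z$ in $K_{ij}$ is $-B_{ij}/\sigma_i^2$. Thus (A3) forces $\tau_i=\tau_j+1$ whenever $B_{ij}\ne0$. Conversely, these equations give $F(z)=D(z)F(1)D(z)^{-1}$, and (A2) follows. □

## Appendix C. Proof of Theorem 1

### C.1. Admissible Graphs

We use the global Markov property of Bayesian networks [15]. The moral graph is obtained by joining all pairs within each set consisting of a variable and its parents. If two sets of variables are separated by a third in this graph, they are conditionally independent given the third.

Fix $\mathcal S$, and call a vertex $(i,t)$ of the time-unrolled graph *observed* if $i\in\mathcal S$. By (i), the directed cycles of $G$ are disjoint and no edge leaves them. We may therefore delete those that miss $\mathcal S$. On each remaining directed cycle, choose a vertex of $\mathcal S$ and call its outgoing edge *cut*.

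The uncut edges form no directed cycle, so by (ii) all their cycles have signed lag zero. Hence there are integers $\tau_i$ with $\tau_i=\tau_j+\ell$ on every uncut edge $(j,i,\ell)$. Normalizing on each connected component, we may assume that $0\le\tau_i\le N-1$.

For $u\in\mathbb Z$, let $\mathcal C_u$ consist of the vertices $(i,u+\tau_i)$ and their parents. These sets have three properties.

1. All times in $\mathcal C_u$ lie in $[u-1,u+N-1]$.
2. Every vertex lies, together with its parents, in some $\mathcal C_u$.
3. An unobserved vertex lies in only one $\mathcal C_u$. Indeed, a parent along an uncut edge is itself of the form $(j,u+\tau_j)$, and a parent along a cut edge is observed.

Unroll the network over the times $0,\dots,t$, where $t>N$, and join all variables at time $0$ to one another. Consider a path in the moral graph from $\mathcal S\times\{t\}$ to $\mathcal S\times\{0,\dots,t-N-1\}$. Follow it from its last visit to $\mathcal S\times\{t\}$ until it next reaches an observed vertex or time $0$. By properties 2 and 3, this segment lies in a single $\mathcal C_u$. By property 1, all its times are at least $t-N>0$. It therefore ends in $\mathcal S\times\{t-N,\dots,t-1\}$.

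The last $N$ observed values thus separate $U_{\mathcal S,t}$ from the earlier ones. Since $t$ is arbitrary and the process is stationary, $o(\mathcal S)\le N$.

### C.2. Other Graphs

Suppose that $o_{\max}<\infty$ on a subset of $\Theta_G$ of positive measure. By Proposition 1, all Fourier coefficients of all the $\Phi_{\mathcal S}^{-1}$ beyond lag $N$ vanish on this subset. These coefficients are real analytic on the open set $\Theta_G$. This set is connected, since $B$ can be scaled to zero and $A$ is then unrestricted. The coefficients therefore vanish identically. Thus $o_{\max}<\infty$ throughout $\Theta_G$, including at weights supported on a subgraph. We deduce that $G$ is admissible.

Take a cycle that is not directed. Give its edges a small weight $\delta>0$ and all other edges weight zero. Then (A3) applies. For each edge $(j,i,\ell)$ of the cycle, the coefficient of $z^\ell$ in $K_{ij}$ is $-\delta/\sigma_i^2+O(\delta^2)\ne0$. Hence $\ell=\tau_i-\tau_j$, and the signed lag is zero. This proves (ii).

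Next, suppose that a vertex $v$ has successor $v^+$ on a directed cycle and has a second outgoing edge, to $w$. Parallel edges with different lags violate (ii), and loops have lag one, so $w\ne v^+$. If $w$ lies on the cycle, the second edge closes a shorter directed cycle that omits $v^+$. In either case, after renaming, there is a directed cycle through $v$ and an edge from $v$ to a vertex $w$ outside it.

Give these edges weight $1/2$ and all others weight zero. If $d\ge1$ is the total lag of the cycle, the spectral density of process $w$ is

$$\sigma_w^2+\frac{c}{|1-az^d|^2},\qquad c>0,\quad 0<a<1.$$

Its reciprocal is a nonconstant quotient of two Laurent polynomials with the same highest and lowest exponents, so it is not a Laurent polynomial. Thus $o(\{w\})=\infty$, a contradiction. This proves (i). □

## Appendix D. Proof of Theorem 2

### D.1. Upper Bound

Fix $\mathcal S$. Each of the $q^{|\mathcal S|}$ values $y$ of $U_{\mathcal S,t}$ corresponds to $q^{N-|\mathcal S|}$ joint states. Split the transition matrix and the stationary row vector accordingly into blocks $P_{yy'}$ and $\pi_y$. For a word $w=y_1\cdots y_l$, let $P_w=P_{y_1y_2}\cdots P_{y_{l-1}y_l}$, with $P_w=I$ if $l=1$. The probability of $w$ is $\pi_{y_1}P_w\mathbf 1$.

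Let $\mathcal R_y$ be the span of the rows $\pi_{y_1}P_w$ over words ending in $y$. Let $\mathcal C_y$ be the span of the columns $P_w\mathbf 1$ over words starting with $y$. Given a word $w$ from $y$ to $y'$, the past and the future are independent exactly when the bilinear form $(a,c)\mapsto aP_wc$ on $\mathcal R_y\times\mathcal C_{y'}$ has rank at most one.

Define a subspace $\mathcal W_l$ of $\bigoplus_{y'}\bigwedge^2\mathcal R_{y'}$ as follows. Its component at $y'$ is spanned by the vectors $aP_w\wedge a'P_w$, where $w$ has length $l$ and runs from some $y$ to $y'$, and $a,a'\in\mathcal R_y$. Expressing the rank condition through $2\times2$ minors gives, for $l\ge1$,

$$o(\mathcal S)\le l\iff\mathcal W_l\text{ annihilates }\bigoplus\nolimits_y\bigwedge\nolimits^2\mathcal C_y.\tag{A4}$$

Since $\mathcal R_yP_{yy'}\subseteq\mathcal R_{y'}$, we have $\mathcal W_{l+1}\subseteq\mathcal W_l$. Moreover, $\mathcal W_{l+1}$ is spanned by the images of the components of $\mathcal W_l$ under the maps $\bigwedge^2P_{yy'}$. The sequence is therefore constant as soon as two consecutive terms agree, and in particular from $l=\dim\mathcal W_1+1$ on. By (A4), a finite order satisfies

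$$o(\mathcal S)\le1+q^{|\mathcal S|}\binom{q^{N-|\mathcal S|}}2=1+\tfrac12\big(q^{2N-|\mathcal S|}-q^N\big).$$

The right side is largest when $|\mathcal S|=1$.

### D.2. Construction of the Chain

Call a labeling of the states of a finite irreducible chain *identifying* if distinct bi-infinite paths of its transition graph have distinct label sequences. The following fact is standard in symbolic dynamics.

**Lemma A2.** *For an identifying labeling, there is $b$ such that the labels at times $-b,\dots,b$ determine the state at time $0$. The stationary label process has finite order.*

**Proof.** If there were no such $b$, compactness would give two bi-infinite paths with equal labels and different states at time $0$. Given the state at time $0$, the labels before and after that time are independent. They remain so after further conditioning on the labels at times $-b,\dots,b$. These labels determine the state, so the order is at most $2b+1$. □

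Put $n=q^{N-1}$. The lower bound in (4) is trivial unless $n>146$, which we now assume. Let $m=2p$ be the largest even integer not exceeding $n-61$. Let $k=9$ if $q\le5$, and $k=4$ otherwise.

The states are the *positions* $s=0,\dots,qm+1$. We also write $s=qa+y$ as $(a,y)$, with $0\le y<q$. There are three kinds of moves:

- *steps:* $s\to s+1$ for $0\le s\le qm$;
- *jumps:* $(a,0)\to(a+1,0)$ for $k\le a\le p-1$, and $(a,1)\to(a+1,1)$ for $p+1\le a\le m-k-1$;
- *returns:* $(m,0)\to(0,0)$ and $(m,1)\to(1,1)$.

The chain chooses uniformly among the available moves. It is irreducible, so its stationary version is ergodic. Steps and jumps increase the position, so every bi-infinite path makes infinitely many returns in both time directions.

We will encode the positions injectively as points $(y(s),x(s))\in\mathbb Z_q\times\mathbb Z_q^{N-1}$, where $y(s)=s\bmod q$. The $N$ coordinates are the $N$ processes.

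### D.3. The First Coordinate

**Lemma A3.** *The labeling $y$ is identifying, and its order exceeds $\frac q2(m-2k)(m-3)$.*

**Proof.** The moves with a given pair of consecutive labels form a partial injection on the positions. Hence two paths with equal labels that meet once coincide at all times.

Consider two distinct paths with equal labels, currently at $(a,y)$ and $(a',y)$, and call $d=|a-a'|$ their gap. If both step or both jump, the gap is unchanged. Otherwise one returns and the other jumps, and the possibilities are exactly

$$\begin{aligned}d&\mapsto m+1-d&&\text{at label }0,\text{ for }p+1\le d\le m-k,\\ d&\mapsto m-d&&\text{at label }1,\text{ for }k+1\le d\le p-1.\end{aligned}\tag{A5}$$

Each of these decreases $|d-p-\frac14|$ by $\frac12$. This cannot happen infinitely often, so $y$ is identifying.

Now start two paths at $(0,0)$ and $(m-k,0)$. Let both step until the leading one reaches the return that (A5) permits for the current gap. Let it return while the other jumps, and repeat. The successive gaps are

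$$m-k,\ k+1,\ m-k-1,\ k+2,\ \dots,\ p+1,\ p.$$

At the last gap, stop when the leading path reaches $(m,0)$. While the gap is $d$, the trailing path visits every position from $q+1$ to $q(m-d)$. The common label word $w$ therefore has length at least

$$\sum_{d=k+1}^{m-k}q(m-d-1)=\frac q2(m-2k)(m-3).$$

With $b$ as in Lemma A2, extend the first path to the left and the second to the right by $2b+1$ moves. This gives words $uw$ and $wv$ of positive probability. A path labeled $uwv$ would meet both extended paths, and so would coincide with both during $w$. This is impossible. Hence the past and the future are dependent given $w$, and the order exceeds the length of $w$. □

### D.4. The Other Coordinates

Partition the positions into the following $m+2$ consecutive *cells*:

$$\{0\};\qquad (qa,\,qa+q]\ \ (0\le a<p);\qquad \{qp+1\};\qquad (qa+1,\,qa+q+1]\ \ (p\le a<m).$$

Every jump starts at the last position of a cell of size $q$. The two successors of that position are the first and the last positions of the next cell.

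Call $(2q,(k-1)q]$ the *zone*, and call the cells outside it *ordinary*. We first define $x$ on the zone.

- If $q\ge6$, the zone is one cell. Set $x(s)=0$ on its first six positions and $x(s)=s\mathbf 1$ on the others.
- If $q\le5$, the zone has six cells, and $N-1\ge4$ because $n>146$. Make $x$ constant on each cell. On the first three cells, use distinct nonzero vectors supported on the first two coordinates. On the last three, use distinct nonzero vectors supported on the next two coordinates.

In both cases $(y,x)$ is injective on the zone, and every coordinate of $x$ is constant on some six consecutive positions of the zone. The *offset* $x(s)-s\mathbf 1$ takes at most 30 values there.

Remove these offsets from $\mathbb Z_q^{N-1}$, and group the remaining vectors by their cosets modulo the multiples of $\mathbf 1$. Discard every group with only one member. There are at most 30 such groups, so at least $n-60\ge m+1$ vectors remain. List them group by group and assign them in this order to the ordinary cells. On a cell with assigned vector $g$, set $x(s)=g+s\mathbf 1$. The encoding $(y,x)$ is now injective, and it has two further properties.

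(a) Distinct positions in an ordinary cell differ in every coordinate of $x$.

(b) Of two consecutive jumps, at least one changes every coordinate of $x$.

For (b), the jumps visit three consecutive ordinary cells at the same value of $y$. The vector of the middle cell is in the same group as that of one of its neighbors, and the two differ by a nonzero multiple of $\mathbf 1$.

**Lemma A4.** *Each coordinate $x_i$ of $x$ is identifying.*

**Proof.** We first show that a path that avoids the zone and keeps $x_i$ constant has at most four moves. By (a), each of its moves changes the cell. A step or return that changes the cell ends at the first position of a cell, and no jump starts at such a position. Together with (b), this shows that only the first move can be a jump. The only cell-changing moves out of a first position are $0\to1$, $qp+1\to qp+2$ and, when $q=2$, $qm\to0$. At most two of these occur in succession. The path thus has at most one jump followed by at most three other moves.

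Consequently, six consecutive equal labels can occur only on a stretch that meets the zone. By (a), that stretch lies in $[2q,(k-1)q+1]$, where every position has a unique predecessor and a unique successor. Let $\mathcal J$ be the nonempty set of positions at which such a stretch begins, and let $s_*=\min\mathcal J$. A path is in $\mathcal J$ exactly when a run of six equal labels begins.

Every visit to $\mathcal J\setminus\{s_*\}$ comes fewer than $kq$ moves after a visit to $s_*$. In contrast, a visit to $s_*$ comes at least $kq$ moves after the previous visit to $\mathcal J$, because the path must step from $(m-k,1)$ to $(m,0)$ and then make a return. Hence the labels determine all times at which the path is at $s_*$.

Starting from any such time, we can follow the path. Where a jump is available, (a) shows that the next label identifies the move. The only other choice is at $(m,0)$. The two routes from there to $s_*$ have lengths that differ by $q$, so the time of the next visit to $s_*$ identifies the route. The labels therefore determine the whole path. □

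By Lemmas A3 and A4, every nonempty set of coordinates is identifying. Lemma A2 gives $o_{\max}<\infty$. Finally, since $m\ge n-62$ and $k\le9$, Lemma A3 gives

$$o_{\max}>\frac q2(n-80)(n-65)\ge\frac12qn^2-73\,qn.$$

This is the lower bound in (4). □

## Appendix E. Proof of Theorem 3

### E.1. Construction of the Chain

Write each symbol as a digit in $\{0,\dots,r-1\}$ together with a sign. For a joint state $u$, let $y$ and $\eta$ be the digit and the sign of process 1. Let $h$ be the vector of the other digits, and let $\sigma$ be the product of the other signs. The vector $h$ has $n=r^{N-1}$ possible values. Put $p=\lfloor(n-6)/4\rfloor\ge1$.

Call the digits $0$ and $1$ *markers*, and let $f$ be the word $2\,3\cdots(r-1)$. The *patterns* are the words

$$0f^a1f^b0\quad(a+b=p),\qquad 1f^a0f^b1\quad(a+b=p+1),\qquad a,b\ge0.\tag{A6}$$

To each interior position of a pattern, attach a *record* with three entries: the first letter of the pattern, the number of copies of $f$ begun so far, and whether the middle marker has been read. There are at most $4p+6\le n$ records, and we identify them with distinct values of $h$. Attach the symbol $*$ to the two end positions.

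Let $\mathcal E_{yy'}$ be the set of pairs $(c,c')$ attached to consecutive positions with letters $y,y'$ in some pattern. The possible continuations of a pattern depend only on its current letter and record. Hence a chain of such pairs that runs from $*$ to $*$ through records spells a pattern, and each pattern has exactly one such chain.

Set $\varphi_*(u)=1$. For a record $c$, set $\varphi_c(u)=\sigma$ if $h=c$, and $\varphi_c(u)=0$ otherwise. With $\delta=\epsilon/3$, define

$$P(u,u')=q^{-N}\Big(1+\delta\,\eta\eta'\sum_{(c,c')\in\mathcal E_{yy'}}\varphi_c(u)\varphi_{c'}(u')\Big).\tag{A7}$$

At most three terms of the sum are nonzero, so the entries lie in the required interval. Summing over $\eta'$ or over $\eta$ shows that $P$ is doubly stochastic. The chain with uniform initial distribution thus satisfies Assumption 1.

### E.2. Every Order Is Finite

The probability of a joint path $u_1,\dots,u_T$ is $q^{-NT}$ times the product of the brackets in (A7). We expand this product and average over the unobserved symbols.

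Suppose that $1\notin\mathcal S$. In every nonconstant term, the sign $\eta$ at the start of the first selected transition occurs exactly once, so the term averages to zero. Thus $\mathbf U_{\mathcal S}$ is i.i.d. If $\mathcal S=\mathcal V$, the order is at most one.

Now suppose that $1\in\mathcal S\ne\mathcal V$. At least one factor of $\sigma_t$ is unobserved. Averaging over it removes a term unless every time $t$ carries either no record or the same record from both adjacent transitions. The surviving terms correspond exactly to families of pattern occurrences in $y_1\cdots y_T$ that share no transition. Therefore

$$\mathbb P(u_{\mathcal S,1},\dots,u_{\mathcal S,T})=q^{-|\mathcal S|T}\sum_{\mathcal F}\prod_{J\in\mathcal F}\omega_J,\tag{A8}$$

where $\mathcal F$ ranges over these families, including the empty one. An occurrence $J$ on the times $s,\dots,t$ with records $c_j$ has weight

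$$\omega_J=\delta^{t-s}\eta_s\eta_t\prod_{s<j<t}\mathbb P(h_j=c_j\mid u_{\mathcal S,j}).$$

Each occurrence spans three consecutive markers. Two distinct occurrences share a transition only if they are offset by one marker. They therefore fall into clusters, each a chain in which only neighbors conflict, and the sum in (A8) factors over the clusters.

Within a cluster, let $a_1,a_2,\dots$ be the successive exponents of $f$. By (A6), the sums $a_j+a_{j+1}$ alternate between $p$ and $p+1$. Along one parity of $j$ the exponents therefore increase by one each time, and along the other they decrease by one. Since they lie in $[0,p+1]$, clusters have bounded length.

In the ratio of (A8) at lengths $T+1$ and $T$, all factors cancel except those of a cluster ending at time $T+1$, if there is one. The ratio thus depends on boundedly many recent symbols, and $o(\mathcal S)<\infty$.

### E.3. The First Process Has Large Order

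For $\mathcal S=\{1\}$, every weight $\omega_J$ is nonzero. Take all signs positive and the digit word

$$w=(0f^01f^p)(0f^11f^{p-1})\cdots(0f^p1f^0)\,0.$$

It contains a single cluster of $M=2p+1$ occurrences, with weights $\omega_1,\dots,\omega_M$. Let $Z_{i,j}$ be the sum in (A8) restricted to the occurrences $i,\dots,j$, and equal to one if this range is empty. Then $Z_{i,j}=Z_{i,j-1}+\omega_jZ_{i,j-2}$, and induction gives the continuant identity

$$Z_{1,M}Z_{2,M-1}-Z_{1,M-1}Z_{2,M}=(-1)^{M-1}\omega_1\cdots\omega_M\ne0.\tag{A9}$$

Changing the first digit of $w$ to $2$ removes the first occurrence and creates no other. The same holds for the last digit and the last occurrence. Up to a common factor, the four sums in (A9) are therefore the probabilities of four words that have the same interior and range over two first symbols and two last symbols. By (A9), the first and last symbols are dependent given that interior. Hence

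$$o(\{1\})\ge|w|-1=(p+1)\big(p(r-2)+2\big)\ge(r-2)p^2.$$

Since $p\ge(n-9)/4$, this proves (5). □
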